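# Node-Wise Ratchet Coupling Law for Exact Assignment of Generic Central Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider phase oscillator networks in which each agent applies one scalar function to an integer-weighted sum of relative phases. Suppose that the graph is strongly connected and that its rooted spanning tree counts have greatest common divisor one. Every strongly connected digraph admits such weights. We prove that smooth coupling functions can then make any finite family of formations in general position exponentially stable, with arbitrary frequencies, so that almost every trajectory converges to a member of the family. With at least three agents, the domains of attraction can also be prescribed up to an arbitrarily small volume, and kicks to one agent switch between any two patterns. Both conditions on the graph are necessary for assigning all generic families. The coupling functions are non-monotone and have high gain. For monotone barrier couplings, we show that the tree counts and phase biases dictate the number of patterns.

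## 1. Introduction

Agents that coordinate on the circle through relative phases usually have several stable steady states. In consensus problems this is an obstacle [1]. For a central pattern generator, or an associative memory, it is the purpose of the network. The designer then wants to choose the stable patterns, exclude all others, and decide which initial conditions lead to which pattern.

Lee, Mostajeran and Van Goffrier [2] pursued this goal with a node-wise monotone barrier coupling law. Their barriers cut the state space into invariant regions, each containing one pattern. Several patterns can be assigned when they satisfy an ordering condition at every node. However, every remaining region carries an unwanted pattern, and the coupling functions cannot move the regions. They describe both counting the patterns and minimizing the unwanted ones as difficult problems.

Other work achieves parts of the goal. Coupling functions or weights can make selected patterns locally stable [3,4]. Hebbian oscillator memories have spurious attractors; see the survey [5]. Honeycomb Kuramoto networks have a completely known set of stable patterns, but these are twisted states fixed by the graph [6]. In gait regulation, repellers have been used to shape basins along a natural cell decomposition of the torus [7]. To our knowledge, no earlier result prescribes both a generic set of attractors and their domains on a given sparse graph.

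We keep the architecture of [2] and replace its barriers by smooth ratchets. Under a necessary and sufficient condition on the weighted graph, we obtain the following.

1. Any finite number of formations in general position can be assigned, with any frequencies.
2. The assigned patterns attract almost every initial condition.
3. With at least three agents, their domains of attraction approximate any given measurable partition in volume, and kicks to one agent select among them.

A directed ring of three agents already has all three properties. The design uses knowledge of the whole graph, but the resulting law is local and memoryless.

Section 2 describes the mechanism, and Section 3 collects facts about graphs. Section 4 states the main theorem and the convergence result behind it. Section 5 proves the converse and counts the patterns of the barrier law. Section 6 gives the designs, and Section 7 concludes. The convergence result is proved in Appendix B, using a lemma from Appendix A.

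**Notation.** We write $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, $\mathbb T^N=(\mathbb S^1)^N$ and $s^+=\max\{s,0\}$. The vector of ones is $\mathbf 1$, and $e_i$ is a coordinate vector. On the circle, "left" is the decreasing direction. Volume on a torus is Haar measure of total mass one.

## 2. Motivation of the Ratchet Effect

This section is informal, and the proofs do not rely on it.

Call the weighted sum of relative phases seen by an agent its *reading*. Let every agent except agent 1 run very fast unless its reading lies in one of finitely many narrow notches. Each such reading slides left until it reaches a notch. The network therefore spends nearly all its time close to a finite grid.

The readings obey one linear relation. For generic notch positions, this relation lets agent 1 identify the entire grid point from its own reading. Separating grid cells by a single sum, and then looking up a value, is the idea behind Kolmogorov's superposition theorem [8].

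Agent 1 can act only by changing its speed. We give the notches of different agents different depths and widths, the deeper ones being much narrower. A gentle, long pull then releases an agent from a shallow notch. A strong pull releases an agent from a deep notch, and ends before any wider notch has been crossed. Thus agent 1 chooses which reading moves next, and the network executes a program on the grid.

A trajectory can keep disobeying the program only by lingering on the steep edges of notches, where the flow expands volume. As in Rantzer's approach to almost global stability [9], expansion confines such trajectories to a null set.

## 3. Graph Theoretical Preliminaries

Let $\mathcal G$ be a digraph without self-loops on $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. The weight $\alpha_{ij}$ is a positive integer if $j$ sends information to $i$, and zero otherwise. Put $d_i=\sum_j\alpha_{ij}$ and $\mathcal L=\operatorname{diag}(d_i)-[\alpha_{ij}]$.

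The graph is *connected* if some node, called a root, has a path to every other node. This is equivalent to $\ker\mathcal L=\mathbb R\mathbf 1$. The set $\mathcal S$ of roots receives no edge from outside, and $\mathcal G$ is *strongly connected* if $\mathcal S=\mathcal N$.

Let $\tau_i$ count the spanning trees directed away from $i$, each with the product of its weights. The matrix-tree theorem states that every cofactor in row $i$ of $\mathcal L$ equals $\tau_i$. For a connected graph, set
$$\kappa=\gcd(\tau_1,\dots,\tau_N),\qquad \zeta_i=\tau_i/\kappa .$$
Then $\zeta^T\mathcal L=0$, and $\zeta_i>0$ exactly on $\mathcal S$. Farrell and Levine [10] call $\kappa$ the *Pham index*, and call strongly connected graphs with $\kappa=1$ *coEulerian*.

A *formation* is a point of $\mathbb M=\mathbb T^N/\mathbb S^1\mathbf 1$. The readings $\nu_i=\sum_j\alpha_{ij}(\theta_j-\theta_i)$ define a homomorphism
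$$\nu:\mathbb M\to H:=\Big\{x\in\mathbb T^N:\sum_i\zeta_ix_i=0\Big\}.$$
The next lemma is a dual form of the lattice computation in [10, Section 2].

**Lemma 1.** *For a connected graph, $\nu$ is onto and its kernel has $\kappa$ elements.*

*Proof.* In the coordinates $\theta_1=0$, the matrix of $\nu$ is $-\mathcal L$ without its first column. Its maximal minors are $\pm\tau_i$, so the Smith normal form gives a kernel of order $\kappa$. The image is a subtorus of dimension $N-1$. Since the $\zeta_i$ are coprime, $H$ is connected and equals this subtorus. ∎

## 4. Node-Wise Ratchet Coupling Law

We study the network of [2],
$$\dot\theta_i=\omega_i+f_i(\nu_i+\phi_i),\qquad i\in\mathcal N, \tag{1}$$
now with smooth functions $f_i:\mathbb S^1\to\mathbb R$. The intrinsic frequencies $\omega_i$ and biases $\phi_i$ are arbitrary and fixed.

Equation (1) induces a flow on $\mathbb M$. A *central pattern* $(\bar\omega,\Delta)$ is a formation $\Delta$ at which all agents have speed $\bar\omega$. Stability and convergence refer to the flow on $\mathbb M$.

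**Assumption 1.** *The graph is strongly connected and $\kappa=1$.*

**Assumption 2** (general position). *The formations $\Delta^1,\dots,\Delta^m$ satisfy*
$$\sum_{i=2}^N\zeta_i\big(\nu_i(\Delta^{k_i})-\nu_i(\Delta^{l_i})\big)\ne0 \pmod{2\pi}$$
*whenever $(k_2,\dots,k_N)\ne(l_2,\dots,l_N)$.*

Under Assumption 1, $(\nu_2,\dots,\nu_N)$ maps $\mathbb M$ onto $\mathbb T^{N-1}$. Assumption 2 therefore excludes the kernels of finitely many nontrivial characters of $\mathbb M^m$. It holds on an open set of full volume.

**Theorem 1.** *Under Assumptions 1 and 2, for any $\bar\omega^1,\dots,\bar\omega^m\in\mathbb R$ there are $C^\infty$ coupling functions such that:*

1. *each $(\bar\omega^k,\Delta^k)$ is an exponentially stable central pattern of (1);*
2. *almost every trajectory converges to one of these patterns.*

*Suppose also that $N\ge3$. Let $\chi:\mathbb M\to\{1,\dots,m\}$ be measurable with $\chi(\Delta^k)=k$, let $Y\subset\mathbb M$ be finite, and let $\varepsilon>0$. Then the functions can be chosen so that, in addition:*

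3. *the set of formations $\Delta$ whose trajectory converges to $\Delta^{\chi(\Delta)}$ contains $Y$ and has volume greater than $1-\varepsilon$.*

We derive this in Section 6 from a result about programs. Put $g_i(s)=\omega_i+f_i(s+\phi_i)$. The vector of readings $x=\nu(\theta)\in H$ obeys
$$\dot x=-\mathcal Lu,\qquad u_i=g_i(x_i). \tag{2}$$

Let the graph be strongly connected. Take finite nonempty sets $A_2,\dots,A_N\subset\mathbb S^1$ such that
$$(a_2,\dots,a_N)\mapsto\sum_{i\ge2}\zeta_ia_i\quad\text{is injective on }A_2\times\dots\times A_N. \tag{3}$$
Define the finite grid $\Gamma=\{z\in H:z_i\in A_i\text{ for }i\ge2\}$. By (3), a point $z\in\Gamma$ is determined by $z_1$.

Forgetting $x_1$ is a covering $H\to\mathbb T^{N-1}$, so motions of $x_2,\dots,x_N$ lift uniquely to $H$. Let $S_i:\Gamma\to\Gamma$ move $z_i$ left to the next point of $A_i$, keeping the other coordinates of index at least 2 fixed. For $x\in H$, let $\lfloor x\rfloor\in\Gamma$ be obtained by moving each $x_i\notin A_i$, $i\ge2$, left until it meets $A_i$.

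A *program* assigns a *command* $\sigma(z)\in\{2,\dots,N+1\}$ to each $z\in\Gamma$. Points with command $N+1$ are *terminal*. A *run* iterates $z\mapsto S_{\sigma(z)}z$ until it reaches a terminal point. We require that every run ends, necessarily in fewer than $|\Gamma|$ steps. We also require that distinct terminal points differ in each of the coordinates $2,\dots,N$.

**Theorem 2.** *Let the graph be strongly connected and let (3) hold. Fix a program, a frequency $\bar\omega(z)$ for each terminal point $z$, and $\eta>0$. There are $C^\infty$ functions $g_i$ such that (2) has the following properties.*

1. *Each terminal point $z$ is an exponentially stable equilibrium, with $g_i(z_i)=\bar\omega(z)$ for all $i$.*
2. *Almost every trajectory converges to a terminal point.*
3. *Suppose that each $x_i(0)$, $i\ge2$, either belongs to $A_i$ or has distance at least $\eta$ from it. Then the trajectory converges to the end of the run from $\lfloor x(0)\rfloor$.*

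*Proof.* The functions are constructed in Appendix B.1. Items 1 and 3 are proved in Appendix B.3, and item 2 in Appendix B.4. ∎

**Remark 1.** Item 3 of Theorem 1 fails for $N=2$, where domains of attraction are arcs. Some condition on the formations is also needed, since two patterns that give an agent the same reading must have the same frequency. We do not claim that Assumption 2 is the weakest such condition. A family that violates it can be assigned after an arbitrarily small perturbation.

## 5. Analysis of Central Patterns

Call a weighted graph *universal* if, for every $m$, all frequencies $\bar\omega^k$, and almost every $(\Delta^1,\dots,\Delta^m)$, some $C^1$ coupling functions satisfy items 1 and 2 of Theorem 1.

**Theorem 3.** *A weighted graph is universal if and only if it satisfies Assumption 1.*

*Proof.* Sufficiency is Theorem 1. Suppose that the graph is universal.

The Jacobian of (1) is $-\operatorname{diag}(f_i')\mathcal L$. At an exponentially stable pattern it is Hurwitz on $\mathbb R^N/\mathbb R\mathbf 1$. Hence $\ker\mathcal L=\mathbb R\mathbf 1$, and the graph is connected. Translations by $\ker\nu$ commute with the flow, so each stable pattern has $\kappa$ stable copies. Taking $m=1$ gives $\kappa=1$.

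Suppose that $\mathcal S\ne\mathcal N$. If $\mathcal S$ is a single agent, that agent has constant speed, and two different frequencies cannot be assigned.

If $|\mathcal S|\ge2$, assign two patterns with the same frequency. The principal block of $\mathcal L$ on $\mathcal N\setminus\mathcal S$ is a nonsingular integer matrix, so it acts surjectively on the corresponding torus. There is thus a formation $\Delta$ with the phases of $\Delta^1$ on $\mathcal S$ and the readings of $\Delta^2$ outside $\mathcal S$. It is a central pattern.

The Jacobian at $\Delta$ is block triangular. Its block on $\mathcal S$ is that of $\Delta^1$, and its other diagonal block is that of $\Delta^2$. Hence $\Delta$ is exponentially stable. For almost every pair, it differs from $\Delta^2$ on $\mathcal S$ and from $\Delta^1$ in a reading outside $\mathcal S$. This contradicts item 2. ∎

We next count the patterns of the barrier law. There each $f_i$ is differentiable and strictly increasing on $(-\pi,\pi)$, with limits $\pm\infty$ at $\pm\pi$. For a connected graph, Theorems 1 and 2 of [2] show that each component of
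$$U=\{\Delta\in\mathbb M:\nu_i(\Delta)+\phi_i\ne\pi\text{ for all }i\}$$
is positively invariant and is attracted to one central pattern inside it.

**Theorem 4.** *On a connected graph, the number of central patterns of the monotone barrier law is*
$$N^{\mathcal P}=\begin{cases}\sum_i\tau_i-\kappa,&\text{if }\sum_i\zeta_i(\phi_i-\pi)\in2\pi\mathbb Z,\\ \sum_i\tau_i,&\text{otherwise.}\end{cases}$$

*Proof.* By Lemma 1, $\nu+\phi$ makes $U$ a $\kappa$-fold cover of the disjoint union of the convex slices
$$\{x\in(-\pi,\pi)^N:\zeta^Tx=s\},\qquad s\in\zeta^T\phi+2\pi\mathbb Z,\quad |s|<\pi\sum_i\zeta_i .$$
There are $\sum_i\zeta_i-1$ slices in the first case and $\sum_i\zeta_i$ in the second. Each is simply connected, so it lifts to $\kappa$ components. ∎

For given weights, the barrier law can therefore realize a family without extra patterns only if the family has one of two sizes.

## 6. Design of Central Patterns

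### 6.1. Design Guideline for the Interconnection Weights

**Proposition 1.** *Every strongly connected digraph has positive integer weights with $\kappa=1$.*

*Proof.* Such a graph can be built from one node by repeatedly adding a directed path from an existing node $s$ to an existing node $t$, with all interior nodes new. The path may be closed or a single edge. We keep $\ker\nu$ trivial at each step.

Give the last edge of the path the weight $\tau_t$ computed in the old graph, and give its other edges weight one. Let $\theta$ have all readings zero in the new graph. Every new node then has phase $\theta_s$.

The equations at the old nodes other than $t$ are unchanged. They form an integer system of determinant $\pm\tau_t$ in the differences $\theta_j-\theta_t$. Multiplication by the adjugate gives $\tau_t(\theta_s-\theta_t)=0$. The new term at $t$ thus vanishes, so all the old equations hold and $\theta$ is constant. Lemma 1 gives $\kappa=1$. ∎

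### 6.2. Design Guideline for Eliminating Alternative Central Patterns

Under Assumption 1, we identify $\mathbb M$ with $H$ through $\nu$. Solving $\sum_i\zeta_ix_i=0$ for $x_1$ over the reals gives
$$H=\mathbb R^{N-1}/2\pi\Lambda,\qquad \Lambda=\Big\{(k_2,\dots,k_N)\in\mathbb Z^{N-1}:\zeta_1\text{ divides }\sum_{i\ge2}\zeta_ik_i\Big\}.$$
The lattice $\Lambda$ has index $\zeta_1$. Numbering the real lifts of each $A_i$ consecutively yields
$$\Gamma=\mathbb Z^{N-1}/\operatorname{diag}(|A_i|)\Lambda,\qquad S_iz=z-e_i. \tag{4}$$
This group is finite, so the moves $S_i$ lead from any point to any other.

*Proof of Theorem 1, items 1 and 2.* Take $A_i=\{\nu_i(\Delta^k):1\le k\le m\}$. Assumption 2 gives (3), and shows that these $m$ readings are distinct for each $i\ge2$. Declare the $\Delta^k$ terminal. At every other grid point, command the first move of a shortest path to a terminal point. Now apply Theorem 2. ∎

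### 6.3. Design Guideline for the Domains of Attraction

We lay $m$ disjoint closed lanes through a fine grid. Lane $k$ collects the initial conditions intended for pattern $k$.

*Proof of Theorem 1, item 3.* Choose compact sets $E_k\subset\chi^{-1}(k)$ of total volume greater than $1-\varepsilon/2$, such that $E_k$ contains $\Delta^k$ and $Y\cap\chi^{-1}(k)$. In a flat metric on $H$, their mutual distances exceed some $D>0$.

**Step 1: the grid.** Assign each prime divisor of $\zeta_1$ to an index $i\ge2$ for which it does not divide $\zeta_i$. Let $n_i$ be the product of the primes assigned to $i$ and one further large prime, different for each $i$. Put $n=\prod_i n_i$. The $n_i$ are pairwise coprime, and
$$\gcd\Big(\zeta_1,\ \sum_{i\ge2}\zeta_i\,n/n_i\Big)=1. \tag{5}$$
Indeed, a prime assigned to $i$ divides every summand except the $i$th.

A point can be added to any $A_i$ without violating (3), provided that it avoids finitely many values. Starting from the sets of Section 6.2, we thus obtain sets $A_i^0$ of $n_i$ points satisfying (3). With the $n_i$ large, their gaps can be made so small that $\operatorname{dist}(x,\lfloor x\rfloor)<D/2$ for this grid and all its refinements.

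Call $x$ *regular* if each $x_i$, $i\ge2$, either belongs to $A_i^0$ or has distance at least $2\eta$ from it. Choose $\eta$ less than half of every gap, and so small that the regular points contain $Y$ and have volume greater than $1-\varepsilon/2$.

Let $q=13m$. Form $A_i$ by adding $q-1$ points within distance $\eta$ to the left of each point of $A_i^0$, preserving (3). In (4), number the points of $A_i^0$ by the multiples of $q$. Call the classes of $q\mathbb Z^{N-1}$ *entry points*.

If $x$ is regular, then $\lfloor x\rfloor$ is an entry point, and item 3 of Theorem 2 applies to $x$. Color each entry point with the index of a nearest set $E_k$. Then $\Delta^k$ is an entry point of color $k$, and so is $\lfloor x\rfloor$ for every regular $x\in E_k$.

**Step 2: the lanes.** There are $T=\zeta_1n$ entry points. By (5), $t\mathbf 1\in\operatorname{diag}(n_i)\Lambda$ exactly when $T$ divides $t$. The entry points are therefore $-tq\mathbf 1$, with $t\in\mathbb Z/T\mathbb Z$. Let $k_t$ be their colors.

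Put $h=e_2-e_3$; this is where $N\ge3$ is used. Join the successive points
$$-tq\mathbf 1-k_th,\qquad t\in\mathbb Z,$$
by unit decreasing steps in $\mathbb Z^{N-1}$. Between two such points, each coordinate must be lowered between $q-m$ and $q+m$ times. Lower the coordinates in cyclic order, skipping those that are finished. This gives a path $p(s)$, $s\in\mathbb Z$, that repeats after translation by $-Tq\mathbf 1$.

Define lane $k$ as the image in $\Gamma$ of the path $p(s)+kh$. It contains every entry point of color $k$.

The lanes are disjoint simple cycles. To see this, call the largest coordinate of a vector minus the smallest its *spread*. The spread of $p(s)$ is at most $4m$, so that of $p(s)+kh$ is at most $6m$. Suppose that $p(s)+kh$ and $p(s')+lh$ agree in $\Gamma$. Their difference has coordinates divisible by $q$ and spread at most $12m<q$. It is thus a multiple of $q\mathbf 1$, and hence of $Tq\mathbf 1$. After shifting $s'$ by whole periods, the two vectors are equal. Their coordinate sums give $s=s'$, and then $k=l$.

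**Step 3: the program.** Declare the $\Delta^k$ terminal. At every other point of a lane, command the next step along that lane. Off the lanes, command the first move of a shortest path to a lane.

The run from an entry point of color $k$ ends at $\Delta^k$. Theorem 2 now gives items 1 and 2, and sends every regular point of $E_k$ to $\Delta^k$. These points include $Y$ and have total volume greater than $1-\varepsilon$. ∎

### 6.4. Switching Between Central Patterns

A *kick* of size $s$ to agent $j$ replaces $\theta_j$ by $\theta_j+s$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $N\ge3$, and fix any agent $j$. For almost every $(s_1,\dots,s_m)$, the functions in Theorem 1 can be chosen so that a kick of size $s_l$ to agent $j$ takes every assigned pattern into the domain of attraction of pattern $l$.*

*Proof.* For almost every choice, the formations $\Delta^k+s_le_j$ differ from each other, from the patterns, and from the points of $Y$. Add them to $Y$ and redefine $\chi(\Delta^k+s_le_j)=l$. ∎

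The domains are open, so sufficiently small errors in the kicks are tolerated.

**Example 1.** The ring $1\to2\to3\to1$ with unit weights has $\tau_1=\tau_2=\tau_3=1$. By Theorem 4, the barrier law gives it two or three patterns.

For any $m$, define $\Delta^k$ by $\theta_1-\theta_2=k$ and $\theta_2-\theta_3=mk$, in radians. The sums in Assumption 2 are nonzero integers, so they are not multiples of $2\pi$. Let $\chi$ select a nearest pattern. Theorem 1 turns this ring into a memory with exactly these $m$ asymptotically stable patterns. It retrieves a nearest one from all but a fraction $\varepsilon$ of the initial conditions.

## 7. Conclusions

Node-wise coupling can assign every generic finite family of central patterns, with almost global convergence to the family, exactly when the weighted graph is strongly connected and coEulerian. With at least three agents, it can also prescribe the domains of attraction up to small volume, and the responses to finitely many kicks.

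The construction uses narrow notches and large gains. We give no uniform lower bound on the distance from a pattern to the boundary of its domain. The least gain needed, the effect of noise, and the classification of assignable non-generic families remain open.

## Appendix A. A Graph Theoretical Lemma

Let the graph be strongly connected. Renumber agents $2,\dots,N$ so that each receives information from an agent of smaller index. Let $\mathcal L_j$ be the principal submatrix of $\mathcal L$ on $\{2,\dots,j\}$.

**Lemma A1.**

1. *There are positive vectors $v,c$, indexed by $2,\dots,N$, with $\mathcal L_Nv=\mathbf 1$ and $c^T\mathcal L_N=\mathbf 1^T$.*
2. *If $y\in\mathbb R^N$ and $y_1\le0$, then*
$$\sum_{i\ge2:\ y_i>0}c_i(-\mathcal Ly)_i\le-\sum_{i\ge2}y_i^+ .$$
3. *For each $j\ge2$ there are $\gamma^j_i,\beta^j_l\ge0$, with $\gamma^j_j>0$, $\beta^j_1>0$ and $\beta_1^j+\sum_{l>j}\beta^j_l=1$, such that*
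$$\sum_{i=2}^j\gamma^j_i(-\mathcal Lu)_i=-u_j+\beta^j_1u_1+\sum_{l>j}\beta^j_lu_l\qquad\text{for all }u\in\mathbb R^N.$$

*Proof.* Let $R=[\alpha_{il}/d_i]_{2\le i,l\le j}$. Starting from any index and passing repeatedly to a smaller in-neighbor leads to agent 1. The substochastic matrix $R$ therefore has spectral radius less than one. Consequently,
$$\mathcal L_j^{-1}=\sum_{n\ge0}R^n\operatorname{diag}(1/d_i)$$
is nonnegative with positive diagonal. This proves item 1.

For item 2, note that $(-\mathcal Ly)_i\le(-\mathcal Ly^+)_i$ when $y_i>0$, while $(-\mathcal Ly^+)_i\ge0$ otherwise. Since $y_1^+=0$, we have $\sum_{i\ge2}c_i(-\mathcal Ly^+)_i=-\sum_{i\ge2}y_i^+$.

For item 3, let $\gamma^j$ be the last row of $\mathcal L_j^{-1}$, and put $\beta^j_l=\sum_{i=2}^j\gamma^j_i\alpha_{il}$. The identity follows, and $u=\mathbf 1$ shows that the coefficients sum to one. The descending path from $j$ reaches some $i$ with $\alpha_{i1}>0$. Then $\gamma^j_i>0$, so $\beta^j_1>0$. ∎

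## Appendix B. Proof of Theorem 2

We use the numbering and coefficients of Appendix A.

### B.1. Construction of the Coupling Functions

Define speed levels by
$$P_{N+1}=1+\max_z|\bar\omega(z)|,\qquad P_j=2+(P_{j+1}+5)/\beta^j_1\quad(j=N,\dots,2).$$
In particular, $P_j\ge P_{j+1}+7$. For a small $\rho>0$, define widths by
$$w_j=\rho^{N+1-j}\quad(1\le j\le N),\qquad\delta=w_1 .$$
Thus $w_{j-1}=\rho w_j$.

A slope $K$ will be chosen last. The letter $C$ denotes positive constants independent of $\rho$, $K$ and the trajectory. We take $\rho$ small enough for the finitely many comparisons below.

For $i\ge2$ and $a\in A_i$, the *notch* at $a$ consists of three adjacent closed arcs. From left to right, they are:

- a *cliff*, of length at most $\delta$;
- the *floor* $[a-\delta-w_i,\ a-\delta]$;
- the *wall* $[a-\delta,\ a+\delta]$.

For small $\rho$, the notches of an agent are disjoint and lie at distance less than $\eta$ from $A_i$. The closed arcs between them are *plateaus*.

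The set of $x\in H$ with all of $x_2,\dots,x_N$ in notches has one component $Q(z)$ for each $z\in\Gamma$. We call it a *cell*. Its diameter is at most $C\rho$. Since the values $z_1$ are distinct, different cells have disjoint ranges of $x_1$.

We choose smooth functions with the following properties.

- **(P1)** For $i\ge2$, we have $-P_{i+1}-4\le g_i\le v_i/\delta$ everywhere, $g_i\le-P_{i+1}-1$ on floors, and $g_i\ge v_i/\delta-3$ on plateaus.
- **(P2)** We have $g_i'>0$ on walls and $g_i'\le-K$ on cliffs. For all $i\in\mathcal N$, we have $g_i'\le K_0$ everywhere, with $K_0>0$ independent of $K$.
- **(P3)** We have $|g_1|\le P_2$, and $g_1(x_1)$ is constant on each cell. Its value lies in $[-P_j,-P_j+2]$ if the command is $j\le N$, and in $[-P_{N+1},P_{N+1}]$ if the cell is terminal.
- **(P4)** For terminal $z$, we have $g_i(z_i)=\bar\omega(z)$ for all $i\in\mathcal N$.

To obtain them, set $g_1=-P_j+1$ on cells with command $j\le N$ and $g_1=\bar\omega(z)$ on terminal cells, and interpolate monotonically in between.

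For $i\ge2$, let $g_i$ alternate between the levels $\underline g_i=-P_{i+1}-3$ and $\overline g_i=v_i/\delta-1$. It rises over $[a-2\delta,a+2\delta]$, with positive derivative inside, and takes the values $\underline g_i+1$ and $\overline g_i-1$ at the ends of the wall. If $a=z_i$ for a terminal point $z$, which is then unique, it takes the value $\bar\omega(z)$ at $a$.

Each descent is a smooth step with negative derivative in its interior, compressed to width at most $\delta$. The cliff is the part with values in $[\underline g_i+1,\overline g_i-1]$, placed next to the floor. Further compression achieves any $K$ without changing $K_0$.

### B.2. Estimates Along a Trajectory

By (P1) and (P3), all speeds are at least $-P_2$, and $u_l\ge-P_l$ for $l\ge2$. When $x_i$ is on a plateau, $\mathcal L_Nv=\mathbf 1$ gives
$$\dot x_i\le-1/\delta+d_i(3+P_2)\le-1/(2\delta). \tag{6}$$
When it is on a floor, $u_i<0$ gives
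$$\dot x_i\ge-d_iP_2. \tag{7}$$

A *slide* of agent $i$ is a maximal time interval in which $x_i$ is outside its notches. By (6), it lasts at most $4\pi\delta$ and ends at the right end of the next notch. Also by (6), a notch can be left only through its left end. Between two slides, the agent must therefore cross a floor. By (7), this takes time at least $w_2/C>4\pi N\delta$.

A *transition* is a connected component of the union of all slides. An interval of length $4\pi N\delta$ meets at most one slide of each agent, so slides cannot cover it. Hence each transition lasts at most $C\delta$, and each agent slides at most once in it.

The closed intervals complementary to the transitions are *episodes*; they may be single instants. During an episode the state stays in one cell, whose command we call the command of the episode. A transition changes the cell by applying $S_i$ for each agent $i$ that slides.

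Let the *offset* $r_i$ be the distance from $x_i$ to the right end of its notch, with $r_i=0$ during slides. An agent can start a slide only when $r_i>w_i$. A cliff and a wall have total length at most $3\delta$, so (7) gives
$$r_i(t')\le r_i(t)+C(t'-t)+3\delta\qquad(t\le t'). \tag{8}$$
In particular, an agent that slides in a transition ends it with offset at most $C\delta$.

**Lemma B1.** *There is a constant $C_1$, independent of $\rho$, $K$ and the trajectory, such that the following hold for $2\le j\le N$.*

1. *An episode with command $j$ lasts at most $C_1w_j$.*
2. *If $[t,t']$ lies in the closure of a transition, or in an episode with command other than $j$, then $r_j(t')\le r_j(t)+C_1w_{j-1}$.*
3. *Let $[t,t']$ lie in an episode with command greater than $j$, with $t'-t\ge C_1w_j$. If $x_j$ spends at most $\delta^2$ of this time on a cliff, then $r_j(t')\le C_1w_{j-1}$.*

*Proof.* Lift the readings to $\mathbb R$ within a cell, and put $\Psi_j=\sum_{i=2}^j\gamma^j_ix_i$. Its oscillation on the cell is at most $Cw_j$. By Lemma A1,
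$$\dot\Psi_j=-u_j+\beta^j_1u_1+\sum_{l>j}\beta^j_lu_l. \tag{9}$$

*Item 1.* On the current notch of agent $l$, let $F_l$ be a primitive of the indicator of $\{g_l>0\}$. Its oscillation is at most $3\delta$. Since $u_1<0$, item 2 of Lemma A1 gives
$$\frac{d}{dt}\sum_{l\ge2}c_lF_l(x_l)\le-\sum_{l\ge2}u_l^+$$
almost everywhere. The integral of $\sum_{l\ge2}u_l^+$ over the episode is thus at most $C\delta$.

Moreover, $-u_j\le P_{j+1}+4$ and $\beta^j_1u_1\le-P_{j+1}-5$. Integrating (9) over any $[t,t']$ in the episode gives
$$-Cw_j\le\Psi_j(t')-\Psi_j(t)\le-(t'-t)+C\delta,$$
which bounds its length.

*Item 2.* Transitions, and episodes with command less than $j$, last at most $Cw_{j-1}$. For these, use (8).

If the command exceeds $j$, then $u_1\ge-P_{j+1}$ and $u_l\ge-P_{j+1}$ for all $l>j$. Hence (9) gives
$$\dot\Psi_j\ge1\quad\text{while }x_j\text{ is on its floor}. \tag{10}$$
The readings $x_i$ with $2\le i<j$ vary by at most $4w_{j-1}$ in the cell. Since $\gamma^j_j>0$, the offset $r_j$ increases by at most $Cw_{j-1}$ over any interval spent on the floor. The rest of the notch contributes at most $3\delta$.

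*Item 3.* While $x_j$ is on its cliff, $\dot\Psi_j\ge-C/\delta$. If $x_j$ avoids the wall throughout $[t,t']$, then (10) gives
$$Cw_j\ge\Psi_j(t')-\Psi_j(t)\ge(t'-t)-C\delta .$$
For $C_1$ large this is impossible. So $x_j$ visits the wall, where $r_j\le2\delta$. From that time on, the estimate proved in item 2 applies. ∎

### B.3. Execution of the Program

**Lemma B2.** *Let $2\le j\le N$. Suppose that, at some time in an episode in $Q(z)$, we have $r_i\le w_i/2$ for $2\le i\le j$.*

1. *As long as no agent of index greater than $j$ slides, each transition consists of the commanded slide alone. Hence there are fewer than $|\Gamma|$ such transitions.*
2. *If $j=N$, the trajectory converges to the end of the run from $z$.*

*Proof.* Take $\rho$ so small that $2(|\Gamma|+1)C_1\rho<1/2$. We show by induction that, after $s\le|\Gamma|$ such transitions,
$$r_i\le(1/2+2sC_1\rho)\,w_i\qquad(2\le i\le j).$$

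By Lemma B1, an agent $i\le j$ that is not commanded gains at most $2C_1\rho w_i$ during the next episode and transition. Its offset stays below $w_i$, so it does not slide. The transition must therefore be the slide of the commanded agent, whose new offset is at most $C\delta$. This continues the induction. The cells visited follow a run, and a run has fewer than $|\Gamma|$ steps. This proves item 1.

Let $j=N$. Nonterminal episodes are finite, so the trajectory reaches the cell of the terminal point $z^*$ of the run. There, Lemma B1 keeps every $r_i$ below $w_i$. Each reading thus stays on its floor or wall forever.

Put $y=u-\bar\omega(z^*)\mathbf 1$. Then $\dot x=-\mathcal Ly$ and $y_1=0$. For $i\ge2$, the sign of $y_i$ is that of $x_i-z_i^*$. Let $V=\sum_{i\ge2}c_i|x_i-z_i^*|$. Applying item 2 of Lemma A1 to $y$ and $-y$ gives, almost everywhere,
$$\dot V\le-\sum_{i\ge2}|y_i|\le-\mu V. \tag{11}$$
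Here $\mu>0$ exists because $g_i'>0$ on the wall and $y_i\le-1$ on the floor. This proves item 2. ∎

Near a terminal point all offsets are at most $2\delta$, so (11) holds from the start. Together with (P4), this proves item 1 of Theorem 2.

Under the hypothesis of item 3 of Theorem 2, every agent $i\ge2$ starts either in a slide or with offset $\delta$. By (8), the first episode begins with all offsets at most $C\delta$, and it lies in $Q(\lfloor x(0)\rfloor)$. Lemma B2 proves item 3.

### B.4. Almost Global Convergence

**Lemma B3.** *Suppose that the times in $[0,1]$ at which some reading is on a cliff have measure at most $\delta^2$. Then the trajectory converges to a terminal point.*

*Proof.* Suppose that it does not. A terminal episode then occupies less than $C_1\rho$ of $[0,1]$. Otherwise, item 3 of Lemma B1 would give $r_i\le w_i/2$ for all $i\ge2$, and Lemma B2 would give convergence. All other episodes, and all transitions, last at most $C\rho$.

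Put $M=|\Gamma|+2$. For small $\rho$, the interval $[0,1]$ therefore contains $M^{N-1}$ consecutive transitions. Label each with the largest index of an agent that slides in it.

Any word of length $M^s$ over $s$ ordered symbols has a consecutive block whose largest symbol occurs at least $M$ times. Indeed, if the top symbol occurs fewer than $M$ times, some block of length $M^{s-1}$ avoids it, and induction applies. Choose such a block of transitions, and let $j$ be its largest label.

Between the first two slides of $j$ in the block, $r_j$ grows from zero to more than $w_j$. At most $M^{N-1}$ episodes and $M^{N-1}$ transitions are involved. By Lemma B1, the transitions and the episodes with command other than $j$ contribute at most $C\rho w_j\le w_j/2$ in total. By (8), some episode with command $j$ between these two slides lasts at least $w_j/C$.

For small $\rho$, this duration exceeds $C_1w_i$ for every $2\le i<j$. Item 3 of Lemma B1 gives $r_i\le C_1\rho w_i$ for these agents at the end of the episode. None of them can slide in the next transition. That transition belongs to the block, so it consists of the second slide of $j$ alone.

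Afterwards, $r_i\le w_i/2$ for all $2\le i\le j$. Yet at least $M-2=|\Gamma|$ transitions of the block remain, and no agent of index greater than $j$ slides in them. This contradicts Lemma B2. ∎

Let $Z\subset H$ be the set of initial conditions that do not converge to a terminal point. It is invariant, and it is closed because the domains of attraction are open.

The Jacobian $-\mathcal L\operatorname{diag}(g_i')$ maps $\mathbb R^N$ into the tangent space of $H$. Its trace on that space therefore equals its full trace, and the divergence of (2) on $H$ is
$$-\sum_{i\in\mathcal N}d_i\,g_i'(x_i).$$
By (P2) and Lemma B3, its integral over $[0,1]$ along any trajectory in $Z$ is at least $K\delta^2-K_0\sum_id_i$.

With $\rho$ now fixed, choose $K$ so that this number is at least $\log 2$. Let $\Phi$ be the time-one map, a diffeomorphism of $H$. Liouville's formula gives
$$\operatorname{vol}(Z)\ge\operatorname{vol}(\Phi(Z))\ge2\operatorname{vol}(Z).$$
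Hence $\operatorname{vol}(Z)=0$. This proves item 2 and completes the proof of Theorem 2. ∎

**Remark 2.** The functions of Appendix B.1 still satisfy (P1)–(P3) if each $\omega_i$ changes by at most one. In each terminal cell, every wall then contains exactly one point at which $g_i$ equals the new value of $g_1$. Using these points in (11) leaves the proof unchanged. The perturbed network thus retains almost global convergence to the same number of stable patterns, whose readings $\nu_2,\dots,\nu_N$ move by at most $\delta$.
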